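# Minimax limits of two-sample homogeneity testing with pooled callback data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Callback records allow two outcome distributions to be compared under nonignorable nonresponse, but long records are sometimes pooled into a few stages before analysis. We determine the cost of pooling when Alho's logistic model holds for the individual attempts, with bounded parameters and a bounded outcome entering linearly. If the baseline distribution is unrestricted, root-$N$ testing is possible when at least two attempts are left unpooled. Otherwise no uniformly consistent test exists, even under a density ratio model. If the outcome densities are bounded below and the intercepts lie in a small neighbourhood of a generic value, the minimax separation in Kolmogorov distance has exact order $N^{-1/(2K)}$, where $K$ is an explicit function of the stage sizes. Every division of $M$ attempts into two stages gives $K=M-1$. For the pooling of 37 attempts used by Wang, Yu, Wang and Li (2026), this order is $N^{-1/72}$, and their linear density ratio model cannot reduce it below $N^{-1/14}$.

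**Keywords:** Callback data; Density ratio model; Grouped contact attempts; Minimax lower bound; Nonignorable nonresponse

## 1. Introduction

Comparisons of income or health between populations usually rest on surveys in which many units never respond. When willingness to respond depends on the outcome, two groups of respondents can differ although the two populations do not. A valid test of homogeneity must separate these two sources of difference.

Callback data offer one way to do so. Alho [1] modelled the response at each contact attempt by a logistic regression with a common slope, and estimation under this model was developed in [2–5]. Miao et al. [6] proved nonparametric identification when the outcome has the same effect at the first two attempts. Wang, Yu, Wang and Li [7] combined Alho's model with a density ratio model (DRM) and obtained an empirical likelihood ratio (ELR) test of homogeneity with a chi-square null limit.

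These results assume a logistic model for each *recorded* category that they use. In applications, one category may contain many attempts. Following [2], the analysis of the National Health Interview Survey (NHIS) in [7] reduces 37 attempts to two stages: the first three attempts and all the others. It is classical that grouping preserves the complementary log-log model [8], whereas it does not preserve the logistic model. One might hope to repair this by using the correct likelihood of the pooled record. To our knowledge, the limits of such a repair have not been studied.

In this paper, we give these limits for every way of pooling consecutive attempts. We take a bounded outcome that enters Alho's model linearly, with bounded parameters, and obtain three main results. First, with an unrestricted baseline distribution, two unpooled attempts suffice for root-$N$ testing and are necessary even for uniform consistency. Second, for densities bounded below and intercepts near a generic value, we find the exact minimax exponent. We also bound the gain available from a linear DRM. Third, for a binary outcome and at least three attempts pooled into two stages, we show that the ELR test rejects a true null hypothesis with probability tending to one, for almost all response parameters.

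Slow rates near a point of weak identification are familiar from finite mixtures [9,10] and from models with singular information [11]. Our strategy of matching a two-point lower bound with an inverse inequality follows Donoho and Liu [12]. Yang and Wu [13] recently gave a general theory of such matching near nonidentification, with examples of orders five and six. The new step here is to determine the order for an arbitrary pooling, through a rank calculation for a system of simultaneous polynomial approximations.

Section 2 gives the model and the main results. Section 3 describes a rate-optimal test and the least favourable configurations. Section 4 returns to the NHIS example, and Section 5 lists open questions. All proofs are in the supplementary material at the end.

## 2. Problem Setup and Main Results

### 2.1 Problem setup

We sample $N$ units independently from each of two populations, with outcome distributions $F_0$ and $F_1$ on $[-1,1]$. The hypothesis is $H_0:F_0=F_1$. We write $\|\cdot\|$ for the supremum norm, and omit the population index when discussing one population.

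Each unit receives at most $M$ attempts. Let $D$ be the attempt at which it responds, with $D=M+1$ if it never does. Alho's model is

$$
\Pr(D=j\mid D\ge j,\,Y=y)=\frac{a_je^{\beta y}}{1+a_je^{\beta y}},\qquad j=1,\dots,M. \tag{1}
$$

Here $a=(a_1,\dots,a_M)\in(0,\infty)^M$ contains the exponentiated intercepts, and $|\beta|\le B$ for a fixed $B\ge1$. Each population has its own parameter $\psi=(a,\beta,F)$.

The attempts are divided into $m\ge2$ consecutive stages $I_1,\dots,I_m$, of sizes $b_1,\dots,b_m$. For a respondent we observe $Y$ and the stage containing $D$. For a nonrespondent we observe only the nonresponse. Define

$$
A_l(t;a)=\prod_{j\in I_l}(1+a_jt),\qquad \Gamma_l=A_1\cdots A_l,\qquad \Gamma_0=1 .
$$

Given $Y=y$, the probability of responding in stage $l$ is

$$
\rho_l=\frac1{\Gamma_{l-1}}-\frac1{\Gamma_l}=\frac{A_l-1}{\Gamma_l},\qquad\text{evaluated at }t=e^{\beta y}.
$$

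The observed law is determined by the sub-distribution functions $H_l(y)=\int_{[-1,y]}\rho_l\,dF$. We shall also consider the linear DRM

$$
dF_1(y)=\exp(\theta_0+\theta_1y)\,dF_0(y). \tag{2}
$$

The linear terms in (1) and (2) are those selected in the data analysis of [7].

Fix $\gamma\in(0,1/2)$, and let $\mathcal M$ be a set of pairs $(\psi_0,\psi_1)$. Its *minimax separation* $r_N(\mathcal M)$ is the infimum of those $r$ for which some test has:

- type I error at most $\gamma$ at every null pair in $\mathcal M$;
- type II error at most $\gamma$ at every pair in $\mathcal M$ with $\|F_0-F_1\|\ge r$.

### 2.2 Minimax separation under pooling

Two integers govern the results. Put $n(k)=\sum_{l=1}^m(k-b_l)_+$ and

$$
K=\max\{k\ge1:n(k)\le k-1\},\qquad J=\max\{k\ge1:2n(k)\le k+1\}.
$$

Let $b_{(1)}\le\dots\le b_{(m)}$ be the ordered sizes. Since $n(k)=\max_{0\le j\le m}\{jk-b_{(1)}-\dots-b_{(j)}\}$, we have

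$$
K=\min_{2\le j\le m}\left\lfloor\frac{b_{(1)}+\dots+b_{(j)}-1}{j-1}\right\rfloor . \tag{3}
$$

The definitions give $J\le K$. Both integers equal one if at least two stages are single attempts, and both are at least two otherwise.

**Theorem 1.** *Let $\mathcal M$ contain all pairs whose intercept vectors lie in a given compact subset of $(0,\infty)^M$ with nonempty interior, with $|\beta_i|\le B$ and arbitrary $F_i$ on $[-1,1]$. The following statements hold whether or not (2) is imposed.*

*(a) If at least two stages are single attempts, then $r_N(\mathcal M)\asymp N^{-1/2}$.*

*(b) Otherwise $\inf_Nr_N(\mathcal M)>0$. Indeed, on any $J$ given support points there are a null pair and an alternative pair satisfying (2) that have the same observed law.*

Part (b) uses discrete distributions, so we next ask what can be achieved for well-spread outcomes. Call a vector *generic* if it lies outside the zero set of a certain nonzero polynomial that depends only on the stage sizes. Fix $\kappa\in(0,1/2)$ and two intercept vectors $a^{(0)*},a^{(1)*}$. For $s\in[0,1]$, let $\mathcal M_{\delta,s}$ be the set of pairs satisfying

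$$
|a^{(i)}-a^{(i)*}|\le\delta,\qquad s\le|\beta_i|\le B,\qquad F_i\text{ has a density}\ge\kappa\text{ on }[-1,1].
$$

Define

$$
\nu_k=\min\{N^{-1/(2k)},\ s^{1-k}N^{-1/2}\},
$$

with $\nu_k=N^{-1/(2k)}$ when $s=0$.

**Theorem 2.** *For generic $(a^{(0)*},a^{(1)*})$ and every sufficiently small $\delta>0$, there are constants $c,C>0$, not depending on $N$ or $s$, such that*

$$
c\,\nu_K\le r_N(\mathcal M_{\delta,s})\le C\,\nu_K .
$$

*In particular, $r_N(\mathcal M_{\delta,0})\asymp N^{-1/(2K)}$. The same bounds hold under a DRM with basis $(y,\dots,y^d)$, for any $d\ge\max(1,K-1)$.*

**Theorem 3.** *Under the conditions of Theorem 2, let $\mathcal M^{\rm lin}_{\delta,s}$ be the set of pairs in $\mathcal M_{\delta,s}$ that satisfy (2). Then*

$$
c\,\nu_J\le r_N(\mathcal M^{\rm lin}_{\delta,s})\le C\,\nu_K .
$$

Four comments are in order. First, the exponent depends on the sizes of the stages but not on their order. With two stages, (3) gives $K=M-1$ wherever the cut is placed.

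Second, the difficulty arises from weak nonignorability. For slopes of size $s\ge N^{-1/(2K)}$, the effective sample size is of order $Ns^{2K-2}$. The root-$N$ rate returns if the slopes are known to be bounded away from zero.

Third, the lower bounds hold although the intercepts are known to within $\delta$. They therefore hold in every larger model, including models with richer basis functions or unbounded outcomes. The upper bound in Theorem 2 is local in the intercepts.

Fourth, identification from the first two attempts is known [4,6]. The proof of Theorem 1(a) adapts the monotonicity argument of [6] to any two unpooled attempts and makes it uniform in $F$.

The next result concerns the ELR statistic $R_N$ of [7] when the stages are treated as attempts.

**Proposition 1.** *Suppose that $M\ge3$ attempts satisfying (1) are pooled into two stages, and that $F_0=F_1$ is a fixed nondegenerate distribution on $\{0,1\}$. Compute $R_N$ from the two-attempt model with linear basis functions. For Lebesgue-almost all response parameters of the two populations, $\liminf R_N/N>0$ almost surely.*

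This does not contradict the theorem of [7], which applies if the logistic model is assumed for the stages themselves. That assumption is, however, tied to the cut point. Suppose that the outcome ranges over an interval, the slope is nonzero, and every attempt has positive response probability. The nonresponse probability $\{(1+ae^{\beta y})(1+a'e^{\beta y})\}^{-1}$ then determines $\beta$ and the unordered pair $\{a,a'\}$. Hence the two-attempt model can be exact for at most two cut points.

## 3. Testing Procedure and Least Favourable Configurations

Let $\hat H_{il}$ be the empirical version of $H_l$ in sample $i$. Given a model $\mathcal M$, define

$$
T_N=\inf_{(\psi_0,\psi_1)\in\mathcal M,\ F_0=F_1}\ \max_{i,l}\|\hat H_{il}-H_l(\cdot\,;\psi_i)\|,\qquad x_N=\Big\{\frac{\log(4m/\gamma)}{2N}\Big\}^{1/2}. \tag{4}
$$

We reject $H_0$ when $T_N>x_N$. This test has level $\gamma$ for every $N$ and attains the upper bounds of Section 2. Its power follows from an inverse inequality.

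**Proposition 2.** *Let $\psi=(a,\beta,F)$ and $\bar\psi=(\bar a,\bar\beta,\bar F)$ have slopes in $[-B,B]$, and put $\Delta=\max_l\|H_l-\bar H_l\|$.*

*(a) If two stages are single attempts and $a,\bar a$ lie in a fixed compact subset of $(0,\infty)^M$, then $\|F-\bar F\|\le C\Delta$.*

*(b) For generic $a^*$ there are $\delta,C>0$ with the following property. If $a,\bar a$ are within $\delta$ of $a^*$, both densities are at least $\kappa$, and $|\bar\beta|\le|\beta|$, then*

$$
\|F-\bar F\|\le C\min\{\Delta+|\beta|,\ \Delta|\beta|^{1-K}\}.
$$

*The second entry is omitted when $\beta=0$.*

For the lower bounds, we tilt the outcome distributions and adjust the slopes and intercepts so that the observed law barely changes.

**Proposition 3.** *Suppose that at most one stage is a single attempt and that $(a^{(0)*},a^{(1)*})$ is generic. Take $k=K$ or $k=J$. Fix a nondegenerate $F$ and distinct points $y_1,\dots,y_k\in[-1,1]$, and let $\psi_i=(a^{(i)*},\beta,F)$. For all sufficiently small $|\varepsilon|$ and $|\beta|$, there are $\bar\psi_i=(\bar a^{(i)},(1+\lambda_i)\beta,\bar F_i)$, $i=0,1$, such that*

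$$
|\bar a^{(i)}-a^{(i)*}|+|\lambda_i|\le C|\varepsilon|,\qquad \Big|\frac{d\bar F_i}{dF}-1\Big|\le C|\varepsilon\beta|,\qquad \|\bar F_0-\bar F_1\|\ge c|\varepsilon\beta| .
$$

*The laws of one pooled observation satisfy*

$$
\chi^2(P_{\bar\psi_i},P_{\psi_i})\le C\varepsilon^2\beta^{2k}\int\prod_{j=1}^k(y-y_j)^2\,dF(y). \tag{5}
$$

*The function $\log(d\bar F_1/d\bar F_0)$ can be taken to be a polynomial of degree less than $K$ when $k=K$, and linear when $k=J$.*

The definition of $K$ can be read from this construction. A stage of size $b_l$ has enough intercepts to absorb $b_l$ Taylor coefficients, so matching $k$ coefficients in every stage leaves $n(k)$ equations. Once the linear term of the tilt is fixed, its higher terms and the slope supply $k-1$ unknowns. Lemma 1 in the supplementary material shows that this count is exact.

## 4. The NHIS Example

Table 1 applies Theorems 2 and 3, with $s=0$, to a survey with 37 attempts. The first row is the pooling used in [7].

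**Table 1.** Orders of the minimax separation for $M=37$.

| Stage sizes | Without a DRM | Under the linear DRM |
|---|---|---|
| $(3,34)$ | $N^{-1/72}$ | at least $N^{-1/14}$ |
| $(18,19)$ | $N^{-1/72}$ | at least $N^{-1/50}$ |
| $(2,2,33)$ | $N^{-1/6}$ | $N^{-1/6}$ |
| $(1,2,34)$ | $N^{-1/4}$ | $N^{-1/4}$ |
| $(1,1,35)$ | $N^{-1/2}$ | $N^{-1/2}$ |

Three suitably chosen categories thus retain the parametric rate. Even keeping only the first two attempts, and treating all later respondents as nonrespondents, gives a better rate than any two-stage summary of the whole record.

A first-order calculation indicates the size of the ambiguity. For two stages, put

$$
\Pi_l=1-\frac1{A_l(1)},\qquad \sigma_l=\sum_{j\in I_l}\frac{a_j}{1+a_j},\qquad \eta=1-\frac1{\Gamma_2(1)}.
$$

Differentiating at $y=0$ gives

$$
\frac{d}{dy}\log\frac{\rho_1}{\rho_2}=\beta\Big\{\frac{\sigma_1}{\Pi_1}-\frac{\sigma_2(1-\Pi_2)}{\Pi_2}\Big\},\qquad
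\frac{d}{dy}\log(\rho_1+\rho_2)=\beta(\sigma_1+\sigma_2)\frac{1-\eta}{\eta}. \tag{6}
$$

The first quantity is the observable contrast between early and late respondents. The second is the selection effect to be removed. The two-attempt model converts one into the other by setting $\sigma_l=\Pi_l$. For a pooled stage, $\sigma_l$ can take any value in $(\Pi_l,\ b_l\{1-(1-\Pi_l)^{1/b_l}\}]$.

Take $(b_1,b_2)=(3,34)$ and the overall rates reported in [7], so that $\Pi_1=0.318$ and $\Pi_2=0.263/0.682$. The correct conversion factor then ranges from about $0.8$ to $1.9$ times the two-attempt factor. This does not show that the regional difference reported in [7] is spurious. It shows that the first-order correction depends substantially on information that pooling removes.

## 5. Concluding Remarks

When Alho's model describes the individual attempts, the choice of callback categories determines the attainable rate of a homogeneity test. No change of test statistic can undo the loss. The practical recommendation is to keep at least two attempts as separate categories and to use the product form $A_l$ for any pooled stage.

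Two questions remain open. Under the linear DRM, Theorem 3 gives the exact rate only when $J=K$. We have also not determined whether exceptional intercepts, or large sets of intercepts, can make the rate slower than $N^{-1/(2K)}$ when $K\ge2$.

## Supplementary Material

### S1. A rank lemma

Write $t=e^u$ and $z=t-1$, and let $[f]_j$ be the coefficient of $z^j$ in the expansion of $f$ at $z=0$. Let $\mathcal G_{p,k}$ be the span of $u^p,\dots,u^{k-1}$. Congruence modulo $u^k$ is the same as congruence modulo $z^k$, and under it $\mathcal G_{p,k}$ is the span of $z^p,\dots,z^{k-1}$.

For $\dot a\in\mathbb R^M$, define

$$
W_l=\frac{\Gamma_l(A_l-1)}{t},\qquad P_l=\sum_{j\in I_l}\dot a_j\prod_{j'\in I_l\setminus\{j\}}(1+a_{j'}t),
$$

$$
L_l(g,\lambda,\dot a)=gW_l+\lambda uA_l'+P_l,
$$

where $A_l'=dA_l/dt$. Note that $W_l$ is a polynomial in $t$ and $a$.

Let $\mathcal S=\{l:b_l\le K\}$, and let $a_{\mathcal S}$ denote the coordinates of $a$ in these stages. Since $n(b_{(2)})\le b_{(2)}-1$, the set $\mathcal S$ contains at least two stages.

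**Lemma 1.** *The following hold for generic $a$, or for a generic pair $(a^{(0)},a^{(1)})$ in (iii).*

*(i) If $K\ge2$, the map $(g,\lambda,\dot a)\mapsto(L_l\bmod u^K)_{l\le m}$, with $g\in\mathcal G_{2,K}$, is onto $\mathbb R^{mK}$.*

*(ii) If $g\in\mathcal G_{1,K+1}$ and $L_l\equiv0\bmod u^{K+1}$ for all $l\in\mathcal S$, then $\lambda=0$ and $\dot a_{\mathcal S}=0$.*

*(iii) If $J\ge2$, the map*

$$
(g,\lambda_0,\dot a^{(0)},\lambda_1,\dot a^{(1)})\mapsto\big(L_l^{(i)}(g,\lambda_i,\dot a^{(i)})\bmod u^J\big)_{i=0,1;\ l\le m},
$$

*with $g\in\mathcal G_{1,J}$, is onto $\mathbb R^{2mJ}$. Here $L_l^{(i)}$ is formed from $a^{(i)}$.*

*(iv) If, for some function $g$, all $L_l$ with $l\in\mathcal S$ vanish on an interval, then $\lambda=0$ and $\dot a_{\mathcal S}=0$.*

**Proof.** When the $a_j$ are distinct, Lagrange interpolation at the points $-1/a_j$ shows that $(\dot a_j)_{j\in I_l}\mapsto P_l$ is a bijection onto the polynomials of degree less than $b_l$. For (i)–(iii) it is therefore enough to study the linear forms

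$$
(g,\lambda)\mapsto[gW_l+\lambda uA_l']_j,\qquad b_l\le j<k. \tag{7}
$$

Their coefficients are polynomials in $a$. To show that a collection of them is generically independent, it suffices to find one real vector $a$, not necessarily positive, at which it is independent.

*A special point.* Let $k\le K+1$. Choose integers $0\le d_l\le(k-b_l)_+$ with sum $n\ge1$, and keep the forms (7) with $k-d_l\le j<k$. A linear combination of them can be written as

$$
[gU+\lambda uV]_{k-1},\qquad U=\sum_lQ_lW_l,\qquad V=\sum_lQ_lA_l',
$$

where $Q_l$ is a polynomial in $z$ of degree less than $d_l$.

Let $l_1<\dots<l_p$ be the stages with $d_l>0$, and fix an integer $0\le q\le b_{l_1}$. Choose $a$ so that:

- $A_l=1$ when $d_l=0$;
- $A_{l_1}=1+t$ if $q=0$, and $A_{l_1}=(1-t)^q$ otherwise;
- $A_{l_r}=(1-t)^{d_{l_{r-1}}}$ for $r\ge2$.

This is possible with all $a_j\in\{-1,0,1\}$. Indeed, (3) gives $K+1\le b_l+b_{l'}$ for $l\ne l'$, so $d_{l_{r-1}}\le b_{l_r}$.

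At this point $W_{l_r}$ vanishes at $z=0$ to exact order $q+d_{l_1}+\dots+d_{l_{r-1}}$. The $n$ functions $z^jW_l$, $0\le j<d_l$, consequently have the distinct orders $q,\dots,q+n-1$.

If $U=O(z^{q+n-1})$, it follows that every $Q_l$ is zero except possibly $Q_{l_p}=cz^{d-1}$, where $d=d_{l_p}$. Also $A'_{l_p}=c'z^{e-1}$ with $c'\ne0$ and $1\le e\le b_{l_p}$. Thus

$$
[uV]_{k-1}=cc'\,[\log(1+z)]_{k+1-d-e}.
$$

The index is at least one because $d\le k-b_{l_p}$, so the last coefficient is nonzero. We have proved that, at the special point,

$$
U=O(z^{q+n-1})\ \text{ and }\ [uV]_{k-1}=0\quad\Longrightarrow\quad\text{every }Q_l=0. \tag{8}
$$

*Part (i).* Take $k=K$, $d_l=(K-b_l)_+$ and $q=0$, so that $n\le K-1$. If $n=0$ there is nothing to prove. A combination that vanishes for all $g\in\mathcal G_{2,K}$ and all $\lambda$ has $U=O(z^{K-2})$ and $[uV]_{K-1}=0$. By (8) it is trivial. The forms are therefore independent, which gives surjectivity.

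*Part (ii).* Take $k=K+1$ and $q=0$. Since $n(K+1)\ge K+1$, we may choose the $d_l$ with $n=K+1$. Only stages in $\mathcal S$ are used. A combination that vanishes for all $g\in\mathcal G_{1,K+1}$ and all $\lambda$ has $U=O(z^K)$ and $[uV]_K=0$, so it is trivial by (8).

We thus have $K+1$ independent forms on a space of dimension $K+1$. Their vanishing forces $g=0$ and $\lambda=0$. Then $P_l=0$ for every $l\in\mathcal S$.

*Part (iii).* Take $k=J$ and $d_l=(J-b_l)_+$ in both populations, so that $2n\le J+1$. Again we may assume $n\ge1$. Use $q=0$ in population 0 and $q=n-1$ in population 1. The latter is allowed because $b_{l_1}=J-d_{l_1}\ge J-n\ge n-1$.

A vanishing combination has $[uV_0]_{J-1}=[uV_1]_{J-1}=0$ and $U_0+U_1=O(z^{J-1})$, where $J-1\ge2n-2$. Since $U_1=O(z^{n-1})$, we get $U_0=O(z^{n-1})$. By (8), the coefficients for population 0 vanish. Then $U_1=O(z^{2n-2})$, and (8) shows that those for population 1 vanish as well.

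*Part (iv).* Take $l<l'$ in $\mathcal S$. By analytic continuation,

$$
\frac{P_l+\lambda A_l'\log t}{W_l}=\frac{P_{l'}+\lambda A_{l'}'\log t}{W_{l'}}\qquad(t>0).
$$

The rational function $A_l'/W_l$ has degree $-(b_1+\dots+b_l)$, so it differs from $A_{l'}'/W_{l'}$. As $\log t$ is not rational, $\lambda=0$. Hence $P_lW_{l'}=P_{l'}W_l$.

The polynomial $A_{l'}$ divides $W_{l'}$. It is generically coprime to $W_l$, which does not involve the intercepts of stage $l'$. So $A_{l'}$ divides $P_{l'}$, and comparison of degrees gives $P_{l'}=0$. It follows that $g=0$ on the interval, and then $P_l=0$ for every $l\in\mathcal S$. ∎

### S2. Proof of Proposition 3

Consider one population with parameter $(a,\beta,F)$. For $G\in\mathcal G_{1,k}$, set

$$
w(u)=\frac{e^{G(u)}}{\int e^{G(\beta y)}\,dF(y)},\qquad d\bar F(y)=w(\beta y)\,dF(y),\qquad Z_l(u)=1-\frac{1-1/\Gamma_l(e^u;a)}{w(u)} .
$$

Thus $Z_0=1$, and $Z_l$ is the probability of no response by stage $l$ that would reproduce the original observed law under $\bar F$. Define the discrepancies

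$$
E_l(u)=e^{-u}\Big\{A_l(e^{(1+\lambda)u};\bar a)-\frac{Z_{l-1}(u)}{Z_l(u)}\Big\}.
$$

They are smooth in $(u,G,\lambda,\bar a,\beta)$ near $(0,0,0,a,0)$. They vanish identically when $\xi:=|G|+|\lambda|+|\bar a-a|$ is zero, where $|G|$ is the norm of the coefficient vector.

*The matching equations.* Let $\Phi_a(G,\lambda,\bar a;\beta)\in\mathbb R^{mk}$ collect the divided differences

$$
E_l[\beta y_1,\dots,\beta y_j],\qquad l\le m,\quad j\le k.
$$

By the Hermite–Genocchi formula [14], a divided difference at $j$ nodes is $1/(j-1)!$ times the average of the $(j-1)$th derivative at a convex combination of the nodes, with weights uniform on the simplex. Hence $\Phi_a$ is smooth through $\beta=0$, where it consists of the first $k$ Taylor coefficients of the $E_l$.

At $\beta=0$ we have $w=e^G$. At $G=0$, the derivative of $\log Z_l$ in the direction $g$ is $(\Gamma_l-1)g$. That of $Z_{l-1}/Z_l$ is therefore $A_l(\Gamma_{l-1}-\Gamma_l)g=-tW_lg$. It follows that the derivative of $\Phi_a$ in $(G,\lambda,\bar a)$ at $(0,0,a;0)$ is $(L_l\bmod u^k)_{l\le m}$.

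*The case $k=K$.* Leave population 0 unchanged. In population 1 take $G=\varepsilon u+g$ with $g\in\mathcal G_{2,K}$, and let $x=(g,\lambda,\bar a-a)$.

By Lemma 1(i), the derivative of $\Phi_a$ in $x$ is onto. Restrict $x$ to a complement of its kernel. The implicit function theorem then gives a locally unique smooth solution $x(\varepsilon,\beta)$ of $\Phi_a=0$. Uniqueness implies $x(0,\beta)=0$, so $|x|\le C|\varepsilon|$.

*The case $k=J$.* Take $G_0=g$ and $G_1=g+\varepsilon u$ with $g\in\mathcal G_{1,J}$. Apply the same argument to the two systems jointly, using Lemma 1(iii). Here $d\bar F_1/d\bar F_0$ is exactly proportional to $e^{\varepsilon\beta y}$.

*Separation.* In both cases $G_i(\beta y)=O(|\varepsilon\beta|)$ and $(G_1-G_0)(\beta y)=\varepsilon\beta y+O(|\varepsilon|\beta^2)$. The means of $\bar F_1$ and $\bar F_0$ therefore differ by

$$
\varepsilon\beta\operatorname{Var}_F(Y)+O(|\varepsilon|\beta^2).
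$$

The absolute difference of the means is at most $2\|\bar F_0-\bar F_1\|$. This proves the first display of the proposition.

*Closeness of the observed laws.* The $k$th derivative of $E_l$ is $O(\xi)=O(|\varepsilon|)$. Since $\Phi_a=0$, Newton's interpolation formula gives

$$
|E_l(\beta y)|\le C\omega(y),\qquad \omega(y)=|\varepsilon|\,|\beta|^k\prod_{j=1}^k|y-y_j| .
$$

Multiplying over the stages yields $\bar\Gamma_l=1/Z_l+O(\omega)$, where bars indicate evaluation under $\bar\psi$. Thus $w(1-1/\bar\Gamma_l)=1-1/\Gamma_l+O(\omega)$, and taking differences gives $w\bar\rho_l=\rho_l+O(\omega)$.

The two nonresponse probabilities consequently differ by $O(\int\omega\,dF)$. Since the $\rho_l$ and the nonresponse probability are bounded away from zero, (5) follows. ∎

### S3. Proof of Proposition 2

For every stage $l$, the formula for $\rho_l$ gives

$$
dF=\sum_{j\le l}dH_j+\frac{dH_l}{A_l-1}.
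$$

Let $\|h\|_v$ be the sum of the supremum norm and the total variation of a function $h$ on $[-1,1]$. Integration by parts gives $|\int h\,d(H_l-\bar H_l)|\le C\|h\|_v\Delta$. Applying the identity above to $\psi$ and $\bar\psi$, we obtain

$$
\int h\,d(\bar F-F)=\int h\,e_l\,dF+O(\|h\|_v\Delta),\qquad e_l=\frac{A_l-\bar A_l}{\Gamma_l(\bar A_l-1)} . \tag{9}
$$

Here $A_l=A_l(e^{\beta y};a)$ and $\bar A_l=A_l(e^{\bar\beta y};\bar a)$. In particular, for any stages $l,l'$,

$$
\int e_l\,dF=O(\Delta),\qquad \int h\,(e_l-e_{l'})\,dF=O(\|h\|_v\Delta). \tag{10}
$$

**Part (a).** Let the stages $l<l'$ consist of the single attempts $j$ and $j'$. Put $\tau=a_{j'}\bar a_j/(\bar a_{j'}a_j)$. Exchanging $\psi$ and $\bar\psi$ inverts $\tau$, so we may assume $\tau\le1$.

With $x(y)=(a_j/\bar a_j)e^{(\beta-\bar\beta)y}$, we have $e_l=(x-1)/\Gamma_l$ and $e_{l'}=(\tau x-1)/\Gamma_{l'}$. Hence

$$
e_l-e_{l'}=\zeta e_l+\frac{1-\tau}{\Gamma_{l'}},\qquad \zeta=1-\frac{\tau\Gamma_l}{\Gamma_{l'}}\ge1-\frac1{A_{l'}}\ge c>0 .
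$$

Using $h/\zeta$ in (10) gives

$$
\int h\,e_l\,dF=-(1-\tau)\int\frac{h}{\zeta\,\Gamma_{l'}}\,dF+O(\|h\|_v\Delta).
$$

The choice $h=1$ shows that $1-\tau=O(\Delta)$. Now take $h=I(\cdot\le y)$ and apply (9).

**Part (b).** Since $\rho_1$ is constant up to a factor $1+O(|\beta|)$, we have $\|F-H_1/H_1(1)\|\le C|\beta|$, and likewise for $\bar F$. This proves $\|F-\bar F\|\le C(\Delta+|\beta|)$.

Now let $\beta\ne0$. Write $\bar\beta=(1+\lambda)\beta$, so that $\lambda\in[-2,0]$, and put

$$
\xi=|\lambda|+|\bar a_{\mathcal S}-a_{\mathcal S}|.
$$

For $l\in\mathcal S$, regard $e_l$ as a function of $u=\beta y$. It is smooth in $(u,a,\bar a,\lambda)$ and vanishes when $\xi=0$. So each of its $u$-derivatives is $O(\xi)$ on $|u|\le B$. Taking $h=I(\cdot\le y)-F(y)$ in (9) gives

$$
\|F-\bar F\|\le C(\Delta+\xi|\beta|).
$$

It remains to prove that $\xi|\beta|^K\le C\Delta$ when $\delta$ is small.

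Suppose that no $\delta$ and $C$ have this property. Then there is a sequence of pairs with

$$
a,\bar a\to a^*,\qquad \Delta=o(\xi|\beta|^K).
$$

Pass to a subsequence along which $\beta\to\beta_\infty$, $\lambda\to\lambda_\infty$, $F\to F_\infty$ weakly, and

$$
(\lambda,\ \bar a_{\mathcal S}-a_{\mathcal S})/\xi\to(\dot\lambda,\dot a_{\mathcal S})\ne0 .
$$

The density bound ensures that $F_\infty$ has support $[-1,1]$.

*Step 1: $\lambda_\infty=0$.* Let $\phi(u;a)=\rho_2/\rho_1=(1-1/A_2)/(A_1-1)$, evaluated at $t=e^u$. With $\sigma_l$ and $\Pi_l$ defined as in Section 4,

$$
(\log\phi)'(0)=\frac{\sigma_2}{A_2(1)-1}-\frac{\sigma_1}{\Pi_1}<0 .
$$

The inequality holds because $A_2(1)-1\ge\sum_{j\in I_2}a_j>\sigma_2$, while $\sigma_1\ge\Pi_1$ by the union bound.

Since $dH_2=\phi\,dH_1$ under both parameters,

$$
\int h(y)\{\phi(\beta y;a)-\phi(\bar\beta y;\bar a)\}\,dH_1(y)=O(\|h\|_v\Delta). \tag{11}
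$$

If $\beta_\infty\ne0$, let $h$ range over the polynomials and pass to the limit. We obtain $\phi(\beta_\infty y;a^*)=\phi((1+\lambda_\infty)\beta_\infty y;a^*)$ on $[-1,1]$. Differentiation at zero gives $\lambda_\infty=0$.

If $\beta_\infty=0$, take $h(y)=y-\mu$, with $\mu$ chosen so that $\int h\,dH_1=0$. Divide (11) by $\beta$. The right side tends to zero. The left side tends to $-\lambda_\infty\phi'(0;a^*)\,\Pi_1\operatorname{Var}_{F_\infty}(Y)$, so again $\lambda_\infty=0$.

*Step 2: the contradiction.* By Step 1, $\xi\to0$. For $l\in\mathcal S$ it follows that

$$
\frac{e_l}{\xi}\to g_l:=-\frac{P_l+\dot\lambda uA_l'}{W_l},
$$

together with each $u$-derivative, uniformly on $|u|\le B$. The right side is formed from $a^*$ and $\dot a_{\mathcal S}$. By (10), for $l,l'\in\mathcal S$ and each fixed $j\ge0$,

$$
\int\frac{e_l(\beta y)}{\xi}\,dF=o(|\beta|^K),\qquad \int y^j\,\frac{(e_l-e_{l'})(\beta y)}{\xi}\,dF=o(|\beta|^K). \tag{12}
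$$

If $\beta_\infty\ne0$, the second relation shows that the $g_l$ coincide on an interval. This contradicts Lemma 1(iv).

If $\beta_\infty=0$, the first relation gives $g_l(0)=0$. Write

$$
\frac{(e_l-e_{l'})(\beta y)}{\xi}=\sum_{j=0}^Kc_j\beta^jy^j+O(|\beta|^{K+1}).
$$

Because the density of $F$ is at least $\kappa$, the Gram matrix of $1,y,\dots,y^K$ under $F$ has a uniformly bounded inverse. Hence (12) gives $c_j\beta^j=o(|\beta|^K)$, and so $c_j\to0$, for every $j\le K$.

The functions $g_l$, $l\in\mathcal S$, therefore share a Taylor polynomial $g\in\mathcal G_{1,K+1}$. Then $L_l(g,\dot\lambda,\dot a)=W_l(g-g_l)\equiv0\bmod u^{K+1}$, which contradicts Lemma 1(ii). ∎

### S4. Proofs of Theorems 1–3

Put $s_k=\max\{s,N^{-1/(2k)}\}$, so that $\nu_k=N^{-1/2}s_k^{1-k}$.

**Upper bounds.** The statistic (4) is universally measurable, being an infimum of a Borel function over a Borel parameter set. Each $\hat H_{il}$ is the restriction to $[-1,1]$ of an empirical distribution function, obtained by recording the value 2 for units outside stage $l$. The Dvoretzky–Kiefer–Wolfowitz inequality [15] gives

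$$
\Pr(\|\hat H_{il}-H_{il}\|>x)\le2e^{-2Nx^2}.
$$

So with probability at least $1-\gamma$, all $2m$ errors are at most $x_N$. This proves that the test has level $\gamma$.

On the same event, acceptance implies that some null pair in the model has $\Delta\le3x_N$ relative to the true parameter in each population. In Theorem 1(a), Proposition 2(a) and the triangle inequality then give $\|F_0-F_1\|\le CN^{-1/2}$.

For Theorems 2 and 3, apply Proposition 2(b) in each population, with $\beta$ the slope of larger absolute value. If $|\beta|\ge s_K$, its second bound is $O(\nu_K)$. Otherwise $s\le|\beta|<s_K$, so $s_K=N^{-1/(2K)}=\nu_K$, and its first bound is $O(\nu_K)$. Acceptance on this event therefore implies $\|F_0-F_1\|\le C\nu_K$. The bound passes to every submodel.

**Lower bounds.** The two error probabilities of any test sum to at least one minus the total variation distance between the two laws. Also, $1+\chi^2$ is multiplicative over independent observations. It therefore suffices to find a null pair and an alternative pair whose one-observation $\chi^2$ divergences are at most $c_\gamma/N$, for a small constant $c_\gamma$.

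First fix admissible intercepts and take $\beta_0=\beta_1=1$. Let both distributions be uniform under the null. Under the alternative, tilt $F_1$ by $e^{\theta y}$ with $\theta=cN^{-1/2}$. This gives $r_N\ge c'N^{-1/2}$ in every model considered, and completes the proof of Theorem 1(a).

Next take $k=K$ for Theorem 2 and $k=J$ for Theorem 3. If $k=1$, or if $s_k$ exceeds a small fixed constant, then $\nu_k\asymp N^{-1/2}$ and the preceding bound suffices. Otherwise apply Proposition 3 with $F$ uniform and

$$
\beta=2s_k,\qquad \varepsilon=c_0N^{-1/2}s_k^{-k}\le c_0 .
$$

For small $c_0$, the new intercepts are within $\delta$ of the old ones, the new densities are at least $\kappa$, and the new slopes lie in $[s_k,3s_k]\subset[s,B]$. The divergences in (5) are at most $Cc_0^2/N$, while $\|\bar F_0-\bar F_1\|\ge c\,\nu_k$. The alternative satisfies the required DRM in each case. This proves Theorems 2 and 3.

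Finally, for Theorem 1(b), choose generic intercept vectors in the interior of the given set. Apply Proposition 3 with $k=J$, with $F$ uniform on $\{y_1,\dots,y_J\}$, and with small fixed nonzero $\varepsilon$ and $\beta$. The right side of (5) is zero, whereas $\bar F_0\ne\bar F_1$. ∎

### S5. Proof of Proposition 1

Let $p=(p_{ly})$, $l=1,2$, $y=0,1$, be any table of positive respondent probabilities with sum less than one. In the two-attempt model, the response odds satisfy $o_{1y}=c\,o_{2y}$ for some $c>0$ and are otherwise arbitrary. Such a model, with outcome masses $f_y$, reproduces $p$ exactly when

$$
o_{1y}=\frac{p_{1y}}{p_{2y}}-c,\qquad f_y=p_{1y}+\frac{p_{1y}p_{2y}}{p_{1y}-cp_{2y}} .
$$

This is the inversion used in [6]. As $c$ increases from $0$ to $\min_yp_{1y}/p_{2y}$, the sum $f_0+f_1$ increases from $\sum p_{ly}<1$ to infinity, with positive derivative. So exactly one two-attempt model fits $p$. Its mass at $y=1$, denoted by $f^\dagger(p)$, is an analytic function of $p$.

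For a binary outcome, the empirical likelihood is maximised by splitting mass equally among tied observations. It therefore reduces to the multinomial likelihood, and (2) imposes no restriction. Once all cells are occupied, the unrestricted fit is saturated, and

$$
R_N=2N\inf\Big\{\sum_{i=0}^1\mathrm{KL}(\hat p_i,p_i'):f^\dagger(p_0')=f^\dagger(p_1')\Big\},
$$

where the divergence includes the nonresponse cell. If the true tables satisfy $f^\dagger(p_0)\ne f^\dagger(p_1)$, then continuity, the strong law and Pinsker's inequality give $\liminf R_N/N>0$ almost surely.

It remains to show that this inequality holds almost everywhere. For fixed $F$, the function $(a,\beta)\mapsto f^\dagger\{p(a,\beta,F)\}$ is analytic on $(0,\infty)^M\times\mathbb R$. By uniqueness of the fit, it equals $F(\{1\})$ exactly when $(A_1-1)/(A_2-1)$ takes the same value at $t=1$ and $t=e^\beta$. This is the case when $\beta=0$.

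Now take $a_j=1$ in the first stage and $a_j=2$ in the second. The ratio tends to $b_1/(2b_2)$ as $t\to0$. As $t\to\infty$, it tends to $0$ or $\infty$ if $b_1\ne b_2$, and to $2^{-b_2}$ if $b_1=b_2$. Since $M\ge3$, the two limits differ, so the analytic function is not constant.

Its values at the parameters of the two populations therefore agree only on a set of Lebesgue measure zero. ∎
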